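# Adam, Gauss-Newton, or Neither? Auto-Tuning to the Best Preconditioner at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

With population gradients, Adam-style scaling can adapt to curvature that the Gauss-Newton (GN) diagonal misses. This auto-tuning disappears under gradient noise, and Liu et al. (2025) asked for algorithms that retain it at small batch sizes. We solve this problem for streaming least squares.

We first determine how fast a preconditioner can be at batch size $B$. If the preconditioned covariance has eigenvalues $\lambda_i$, the number of steps is governed by
$$T_B=\sqrt{\lambda_{\max}/\lambda_{\min}}+\frac1B\sum_i\sqrt{\lambda_i/\lambda_{\min}}.$$
Aggregated momentum attains this bound up to logarithms, and no robust linear time-invariant method improves on it by more than a constant.

Our main result is that the best preconditioner can be learned at essentially the cost of using it. For every covariance, basis and batch size, including $B=1$, an algorithm with nearly linear memory finds a constant-factor optimal diagonal preconditioner from $\tilde O(\min T_B)$ minibatches. With more memory, it also learns the basis and matches the best block-diagonal or Kronecker preconditioner. On some problems it needs $\tilde O(d)$ samples, while Adam-style and GN-style scalings need $\Omega(d^2)$ even with the best robust momentum.

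## 1 Introduction

Many optimizers apply a preconditioner $P=UD^pU^\top$, where $U$ is a basis and $D$ is diagonal. Liu et al. (2025) compared two choices of $D$: the gradient statistics of Adam and the diagonal of the GN matrix. They found that the comparison depends on the gradient noise. With population gradients and a misaligned basis, Adam can *auto-tune* to curvature that is absent from the GN diagonal. With single-sample gradients, it reduces to $\mathrm{GN}^{-1/2}$. They left open how to obtain auto-tuning with small batches.

We study the strongest form of this question: **can a noisy optimizer be as fast as if it had been given the best preconditioner and the best momentum for its batch size?**

There are two obstacles. First, the target is unclear. The usual condition number ignores noise, while the quantity $\kappa_s=\sum_i\lambda_i/\lambda_{\min}$ that governs SGD ignores momentum. Second, a good preconditioner depends on the directions of smallest curvature. These barely affect any single gradient, and finding them is itself an ill-conditioned problem.

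**Table 1.** Sample bounds for halving the loss in noiseless Gaussian regression at batch size 1, omitting logarithms. The last two columns refer to the example of §5.

| Method | General bound | Adam or GN scaling | Best diagonal scaling |
|---|---|---|---|
| SGD (Liu et al., 2025) | $\kappa_s$ | $d^3$ | $d^2$, if supplied |
| Accelerated SGD (Jain et al., 2018) | $\sqrt{d\kappa_s}$ | $d^2$ | $d^{3/2}$, if supplied |
| This work | $T_1\le2\sqrt{d\kappa_s}$ | $d^2$ | $d$, **learned from the stream** |

Our contributions are the following.

- **The speed of a preconditioner (§3).** Aggregated momentum converges in $\tilde O(T_B)$ steps. A matching lower bound holds for robust linear methods, even those with matrix-valued momentum.

- **Auto-tuning at every batch size (§4).** We minimize $T_B$ up to a constant over diagonal, block-diagonal or Kronecker preconditioners. The number of minibatches is the optimal value of $T_B$, up to logarithms. The features need only satisfy a fourth-moment condition. With label noise, the resulting optimizer reaches the statistical rate $\tilde O(\sigma^2d/N)$ from $N$ samples.

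- **Consequences for Adam and GN (§5).** One diagonal scaling is within a factor $\sqrt2$ of optimal at all batch sizes simultaneously. Adam-style scaling, GN-style scaling, and even a scaling that minimizes the condition number can each miss the optimum by a factor of order $d$.

### 1.1 Related work

**Learning the best preconditioner.** Qu et al. (2022) compute optimal diagonal scalings by semidefinite programming. With exact gradients, Kunstner et al. (2023) compete with the optimally scaled condition number $\kappa^*$ up to a factor $\sqrt{2d}$. Gao et al. (2024) learn the scaling online, and Zhang et al. (2026) develop stochastic versions of that approach.

Closest to our work, Jambulapati et al. (2023) find a constant-factor optimal diagonal scaling with $\tilde O((\kappa^*)^{3/2})$ exact matrix-vector products. They obtain square-root bounds, including for averaged condition numbers, only under a conjectured subroutine. The endpoint $B=\infty$ of Theorem 3 has the square-root dependence on $\kappa^*$. Our subject is finite $B$, where the objective is different and accurate products are unavailable. Geodesic convexity of optimal preconditioning, which we use, is developed by Doğan, Ergür and Tsigaridas (2025).

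**Momentum under gradient noise.** Jain et al. (2018) showed that SGD for least squares can be accelerated; see also Varre and Flammarion (2022). Our inner solver is the aggregated momentum of Lucas et al. (2019). Yarotsky (2025) showed that long-memory momentum kernels accelerate SGD on power-law spectra, and Ferbach et al. (2025) study dimension-adapted momentum in that setting. Our solver uses the same mechanism as Yarotsky's. We need a non-asymptotic bound for arbitrary spectra that controls the whole error covariance.

Our lower bound extends the gain-margin view of deterministic optimization (Ugrinovskii, Petersen and Shames, 2023) to minibatch noise.

**Memory.** With order $d^2$ memory, least squares can be solved directly. Sharan, Sidford and Valiant (2019) raised the question of how conditioning affects learners with less memory. We show that such learners need pay only logarithmically for ill-conditioning that a diagonal scaling can remove.

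## 2 Preliminaries

We observe independent copies of $(x,y)$, where $x\in\mathbb R^d$, $d\ge2$, $\Sigma=\mathbb E[xx^\top]$ and $y=\langle x,\theta^*\rangle+\xi$. We assume
$$I\preceq\Sigma\preceq\kappa I,\qquad \mathbb E\langle x,v\rangle^4\le\alpha\|v\|_\Sigma^4\ \text{ for all }v,\qquad \mathbb E[\xi x]=0,\qquad \mathbb E[\xi^2xx^\top]\preceq\sigma^2\Sigma,$$
where $\|v\|_\Sigma^2=v^\top\Sigma v$. Centered Gaussians have $\alpha=3$. The excess loss is $\ell(\theta)=\frac12\|\theta-\theta^*\|_\Sigma^2$.

The algorithm knows $\alpha$ and $\kappa$. The bound $\kappa$ can be crude, since it enters only through logarithms. The notation $\tilde O$ hides powers of $\log(d\kappa\alpha/\delta)$, where $\delta$ is the failure probability. The letters $c,C$ denote positive absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. Memory is counted in real numbers.

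**Steps.** A *step* draws $B$ fresh samples and discards them after use. We use them for a minibatch gradient or for products $\hat\Sigma v$, where $\hat\Sigma=\frac1B\sum_bx_bx_b^\top$. Such a product is a gradient with synthetic labels. By Cauchy–Schwarz,
$$\operatorname{Cov}(\hat\Sigma v)\preceq\frac\alpha B\|v\|_\Sigma^2\,\Sigma. \tag{1}$$
This bound is invariant under linear changes of coordinates. We allow $B=\infty$, meaning population gradients.

**Preconditioner families.** Fix any orthonormal basis and arrange its coordinates into matrices ("layers") of shapes $m_l\times n_l$. Let
$$\mathcal G=\Big\{\bigoplus_lG_l\otimes G_l' : G_l\in\mathrm{GL}(m_l),\ G_l'\in\mathrm{GL}(n_l)\Big\},\qquad \mathcal P=\{GG^\top:G\in\mathcal G\}.$$
The *width* is $w=\max_l\max(m_l,n_l)$. Width 1 gives all diagonal scalings in the chosen basis. Taking every $n_l=1$ gives block-diagonal matrices, and general shapes give the Kronecker form used by Shampoo and K-FAC. In the last two cases, choosing $P$ includes choosing its eigenbasis.

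**The benchmark.** Preconditioning by $P=GG^\top$ means substituting $\theta=G\theta'$. This replaces $\Sigma$ by $A=G^\top\Sigma G$, which has the eigenvalues of $P\Sigma$. Define
$$\Lambda(A)=\sqrt{\lambda_{\max}(A)}+\frac{\operatorname{Tr}A^{1/2}}B,\qquad T_B(P)=\frac{\Lambda(A)}{\sqrt{\lambda_{\min}(A)}},\qquad T_B^*=\min_{P\in\mathcal P}T_B(P).$$
The minimum exists because sublevel sets are compact up to scaling. We always have $1+d/B\le T_B^*\le(1+d)\sqrt\kappa$.

## 3 The speed of a preconditioner under gradient noise

Proofs for this section are in §A.1 and §A.2.

### 3.1 Aggregated momentum attains $T_B$

We will also apply the solver to auxiliary problems, so we state it for any $A\succ0$ and any gradient estimates satisfying
$$\mathbb E[g_t\mid\text{past}]=A(\theta_t-\theta^*),\qquad \operatorname{Cov}(g_t\mid\text{past})\preceq\frac2B\big(\alpha\|\theta_t-\theta^*\|_A^2+\sigma^2\big)A. \tag{2}$$
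Preconditioned minibatch gradients satisfy (2).

> **Algorithm 1: One epoch of aggregated momentum**
>
> **Input:** $\theta_0$, a length $n$, and bounds $0<\lambda\le\lambda_{\min}(A)$ and $L\ge\Lambda(A)$.
>
> 1. Put $T=L/\sqrt\lambda$. Let $J\ge2$ be the least integer with $2^{1-J}\le c_0/(\alpha J^3T)$, and put $\eta=(c_0/(\alpha J^3L))^2$.
> 2. Set $m_0=\dots=m_{J-1}=0$.
> 3. For $t=0,\dots,n-1$, update $m_j\leftarrow(1-2^{-j})m_j+g_t$ for every $j$, and set $\theta_{t+1}=\theta_t-\eta\sum_jm_j$.
> 4. Return $\bar\theta=\frac1n\sum_{t<n}\theta_t$.

Here $c_0$ is a small absolute constant, so $J=O(\log(2\alpha T))$. We measure error in the worst direction:
$$\rho(\theta)=\big\|A^{1/2}\,\mathbb E[(\theta-\theta^*)(\theta-\theta^*)^\top]A^{1/2}\big\|.$$

**Theorem 1.** *Assume (2) and put $n_0=\lceil C\alpha J^5T\rceil$. For every $n\ge n_0$,*
$$\rho(\bar\theta)\le\frac{n_0}{2n}\rho(\theta_0)+\frac{CJ^2\sigma^2}{nB}.$$

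In particular, after $k$ epochs of length $n$ from a fixed $\theta_0$, the error $e$ satisfies
$$\mathbb E[ee^\top]\preceq\Big(2^{-k}\|\theta_0-\theta^*\|_A^2+\frac{CJ^2\sigma^2}{nB}\Big)A^{-1}. \tag{3}$$

Intuitively, a direction of curvature $\lambda_i$ oscillates at a frequency of about $\sqrt{\eta\lambda_i}$, and one of the buffers decays at the right rate to damp it. The direction then feeds back an amount of noise proportional to that frequency. Stability requires the sum of the frequencies to be at most about $B$.

### 3.2 No robust linear method is faster

A *linear method* has the form
$$\theta_t=\theta_0-\sum_{s<t}\Gamma_{t-s}g_s,$$
where $\Gamma_1,\Gamma_2,\dots$ are fixed real $d\times d$ matrices. This includes SGD, heavy ball, Nesterov momentum and accelerated SGD with constant parameters. It allows any number of buffers, each with its own preconditioner.

Some condition is needed to exclude a method that simply knows $\Sigma^{-1}$. We require *robustness*: the method must keep its rate when the curvature is lowered toward a floor $\Sigma_0$.

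**Theorem 2.** *Let $0\prec2\Sigma_0\preceq\Sigma$ and $\tau\ge1$. Suppose a linear method has the following two properties.*

1. *For every covariance $\Sigma'$ with $\Sigma_0\preceq\Sigma'\preceq\Sigma$, population gradients give $\theta_t-\theta^*=O(e^{-t/\tau})$ from every start.*
2. *On noiseless data with $x\sim\mathcal N(0,\Sigma)$ and batch size $B$, we have $\sum_t\mathbb E\ell(\theta_t)<\infty$ for some $\theta_0\ne\theta^*$.*

*Then $\tau\ge T_B(\Sigma_0^{-1})/273$. In particular, $\tau\ge T_B^*/273$ whenever $\Sigma_0\in\mathcal P$.*

For a preconditioner $P$ with a scalar momentum rule, the first property holds if the rule has rate $e^{-t/\tau}$ for all curvatures in $[\lambda_{\min}(A)/2,\lambda_{\max}(A)]$. The conclusion is then $\tau=\Omega(T_B(P))$. Algorithm 1, without averaging or restarts, has both properties with $\tau=\tilde O(T_B(P))$.

## 4 Auto-tuning at every batch size

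We can now state the main result.

**Theorem 3.** *Fix a family $\mathcal P$ of width $w$ and a batch size $B\in\{1,2,\dots,\infty\}$. With probability at least $1-\delta$, Algorithm 2 stops within $\tilde O(\alpha T_B^*)$ steps and returns $P\in\mathcal P$ with*
$$T_B(P)\le128\,T_B^*.$$
*It uses at most $w$ products per step and $\tilde O(wd)$ memory.*

*On this event, for every $\epsilon\in(0,\frac12]$ and $n\ge1$, a further $n+\tilde O(\alpha T_B^*)\log(1/\epsilon)$ steps of Algorithm 1 give*
$$\mathbb E\ell(\hat\theta)\le\epsilon\,\ell(\theta_0)+\tilde O\Big(\frac{\sigma^2d}{nB}\Big).$$

For diagonal preconditioners, every step therefore uses one minibatch gradient and nearly linear memory. We describe the three ingredients here and give the proofs in §A.3 and §A.4.

**A potential whose gradient avoids $A^{-1}$.** Let $Q$ be the least even integer above $C\log(d\kappa)$, for a large $C$, and let $T$ be a guess for the number of steps. Put
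$$Y=d+\operatorname{Tr}A^{1/2},\qquad \psi(\lambda)=\int_\lambda^\infty(1+s)^{-Q}\,\frac{ds}s,$$
and define
$$\Phi(P)=\operatorname{Tr}\psi(A)+\operatorname{Tr}(A/T^2)^Q+\Big(\frac Y{BT}\Big)^Q+\frac{4^{-Q}}\kappa\operatorname{Tr}P^{-1}. \tag{4}$$
The first term pushes every eigenvalue above 1. The next two keep $\Lambda(A)=O(T)$, and the last keeps $P$ away from singularity.

For tiny $\lambda$, the function $\psi$ grows only like $\log(1/\lambda)$. As a result, the gradient involves $(I+A)^{-1}$ in place of $A^{-1}$. Systems in $I+A$ cost $\tilde O(\alpha T)$ steps even while $A$ is badly conditioned.

**Second-moment statistics.** A direction is a tuple $H=(H_l,H_l')_l$ of symmetric matrices. Its norm $\|H\|$ is the largest of their operator norms, and the dual norm $\|\cdot\|_*$ is the sum of their trace norms. We move along $G\mapsto Ge^{tZ(H)}$, where
$$Z(H)=\bigoplus_l\tfrac12(H_l\otimes I+I\otimes H_l').$$
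Define $\Pi$ by $\langle\Pi(X),H\rangle=\operatorname{Tr}(XZ(H))$. Since $\|Z(H)\|\le\|H\|$, we have $\|\Pi(X)\|_*\le\|X\|_1$.

If a vector $v$ has layers $V_l$, then
$$\Pi(vv^\top)=\tfrac12(V_lV_l^\top,\,V_l^\top V_l)_l.$$
These are Shampoo's statistics, and for width 1 they are Adam's squared entries. The gradient of (4) in these directions is
$$\nabla\Phi=2\,\Pi\Big(-(I+A)^{-Q}+Q(A/T^2)^Q+\frac Q{2Y}\Big(\frac Y{BT}\Big)^QA^{1/2}-\frac{4^{-Q}}\kappa(G^\top G)^{-1}\Big). \tag{5}$$

**Noisy probes.** We estimate (5) by applying $\Pi$ to filtered random vectors. A single small eigenvalue must be detected, although a random vector has only a $1/d$ fraction of its energy in that direction. This is where the matrix form of (3) is needed: it shows that the errors are equally spread out.

**Lemma 4.** *Suppose $\Lambda(I+A)\le4T$. Let $X$ be $A^Q$, $(I+A)^{-Q}$ or $A^{1/2}$. Put $m(X)=\operatorname{Tr}X$ in the first two cases and $m(X)=Y$ in the third. In*
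$$\alpha T\cdot\operatorname{poly}\big(Q,1/\epsilon,\log(\alpha dT/\delta)\big)$$
*steps, with at most $w$ products per step, one can estimate $\Pi(X)$ to error $\epsilon\,m(X)$ in $\|\cdot\|_*$, with probability at least $1-\delta$.*

Pairing this estimate with the tuple of identity matrices estimates $\operatorname{Tr}X$ to the same error.

> **Algorithm 2: Auto-tuning**
>
> For $T=2(1+d/B),\ 4(1+d/B),\ 8(1+d/B),\dots$, set $G=\kappa^{-1/2}I$ and repeat the following $CQ^5$ times.
>
> 1. Apply Lemma 4 to the three matrices with $\epsilon=c/Q^3$.
> 2. If the estimate of $\operatorname{Tr}(I+A)^{-Q}$ is at most $2^{-Q-1}$, return $G$, $P=GG^\top$ and $T$.
> 3. Substitute the estimates into (5) to obtain $\hat\nabla$. Let $H=-\operatorname{sign}(\hat\nabla)$, taking the matrix sign of each component.
> 4. Set $G\leftarrow Ge^{hZ(H)}$, where $h=1/(288Q^3)$.

## 5 How far are Adam and GN from optimal?

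We now restrict to diagonal preconditioners in a fixed basis. Write $\lambda_i$ for the eigenvalues of $P\Sigma$, and let
$$\kappa^*=\min_P\frac{\lambda_{\max}}{\lambda_{\min}},\qquad S^*=\min_P\sum_i\sqrt{\frac{\lambda_i}{\lambda_{\min}}}.$$
Although the ranking of Adam and GN changes with the noise, one scaling is nearly optimal at every noise level.

**Proposition 5.** *There is a diagonal $\bar P$ such that, for every $B$,*
$$\sqrt{\kappa^*}+S^*/B\ \le\ T_B^*\ \le\ T_B(\bar P)\ \le\ \sqrt2\,\big(\sqrt{\kappa^*}+S^*/B\big).$$

The proof is in §A.5. The tuned method thus takes $\tilde O(\sqrt{\kappa^*}+S^*/B)$ steps on Gaussian data, and the critical batch size for this bound is $S^*/\sqrt{\kappa^*}$.

**A factor-$d$ separation.** Let $d\ge4$ and take Gaussian features with one nearly collinear pair:
$$\Sigma\ \propto\ I_{d-2}\oplus\begin{pmatrix}1&1-d^{-2}\\1-d^{-2}&1\end{pmatrix}.$$
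The diagonal is constant, so GN-style scaling with any power is a multiple of $I$. Lemma 1 of Liu et al. (2025) states that noiseless single-sample gradients satisfy $\ell\Sigma\preceq\frac12\mathbb E[gg^\top]\preceq3\ell\Sigma$. Hence Adam-style scaling, frozen at any non-optimal iterate, is within a factor $\sqrt3$ of a multiple of $I$.

Since $T_1(I)\ge d(d-2)$, Theorem 2 gives a time constant $\Omega(d^2)$ for all these scalings, with any robust scalar momentum rule.

In contrast, $P=\operatorname{diag}(1,\dots,1,d^2,d^2)$ gives eigenvalues proportional to $1,\dots,1,2d^2-1$. Thus $T_1^*\le4d$, and Theorem 3 uses $\tilde O(d)$ samples.

Minimizing the condition number does not reveal this improvement. For the $2\times2$ block, the ratio $\operatorname{Tr}^2/\det$ is minimized by equal weights. So every diagonal scaling has condition number at least $2d^2-1$, a value that $I$ already attains. This also shows that $\min_P\kappa_s=\Theta(d^2)$, while $\kappa_s(I)=d^3$, which gives the other entries of Table 1.

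## 6 Discussion

For least squares, gradient noise does not prevent auto-tuning. Statistics of the kind kept by Adam and Shampoo suffice to find the best scaling, provided they are taken of suitably filtered probes.

The results have three limits. The lower bound concerns robust linear time-invariant methods, and methods that exploit gaps in the spectrum can be faster (Kelner et al., 2022). Learning a Kronecker basis costs a factor $w$ in memory and in products per minibatch during tuning. Finally, the logarithmic factors are large, and we make no empirical claim. A single-loop version of Algorithm 2 would be a natural step toward a practical optimizer.

## References

- Doğan, Ergür, Tsigaridas (2025). Optimal preconditioning is a geodesically convex optimization problem.
- Ferbach, Everett, Gidel, Paquette, Paquette (2025). Dimension-adapted momentum outscales SGD.
- Gao, Chu, Ye, Udell (2024). Gradient methods with online scaling.
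- Hardt, Price (2014). The noisy power method: a meta algorithm with applications. NeurIPS.
- Hsu, Sabato (2016). Loss minimization and parameter estimation with heavy tails. JMLR.
- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Accelerating stochastic gradient descent for least squares regression. COLT.
- Jambulapati, Li, Musco, Shiragur, Sidford, Tian (2023). Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
- Kelner, Marsden, Sharan, Sidford, Valiant, Yuan (2022). Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT.
- Kunstner, Portella, Schmidt, Harvey (2023). Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527.
- Liu, Bansal, Morwani, Vyas, Alvarez-Melis, Kakade (2025). Adam or Gauss-Newton? A comparative study in terms of basis alignment and SGD noise. arXiv:2510.13680.
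- Lucas, Sun, Zemel, Grosse (2019). Aggregated momentum: stability through passive damping. ICLR.
- Qu, Gao, Hinder, Ye, Zhou (2022). Optimal diagonal preconditioning. arXiv:2209.00809.
- Sharan, Sidford, Valiant (2019). Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544.
- Ugrinovskii, Petersen, Shames (2023). A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. Automatica.
- Varre, Flammarion (2022). Accelerated SGD for non-strongly-convex least squares. arXiv:2203.01744.
- Yarotsky (2025). Corner gradient descent.
- Zhang, Gao, Ye, Udell (2026). Stochastic gradient methods with online scaling. arXiv:2609.11751.

## A Omitted proofs

For a scalar power series $F$, let $\|F\|_2^2$ be the sum of its squared coefficients. If $F$ is analytic near the closed unit disc, this is the mean of $|F|^2$ on the unit circle.

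### A.1 Proof of Theorem 1: aggregated momentum

Put $\beta_j=1-2^{-j}$ and $\gamma=2^{1-J}$. Define
$$h_j(z)=\frac{(1-z)(1-\beta_jz)}z,\qquad K=\sum_{j<J}\frac1{h_j},\qquad N_a=\frac{aK}{1+aK},\qquad R_a=\frac1{(1-z)(1+aK)}.$$

**Lemma 6.** *If $\gamma^2\le a\le1/(2J)$, then $N_a$ and $R_a$ are analytic in $|z|<1+\gamma/2$, and*
$$\|N_a\|_2^2\le CJ^3\sqrt a,\qquad \|R_a\|_2^2\le CJ^2/\sqrt a.$$
*Every coefficient of $R_a$ has absolute value at most $CJ$.*

*Proof.* In this disc, the only singularity of $K$ is a simple pole at 1. Analyticity therefore follows once we show that $1+aK$ has no zero.

- If $z$ is not real, then $\operatorname{Im}h_j=-(|z|^{-2}-\beta_j)\operatorname{Im}z$ and $\beta_j|z|^2<1$. These imaginary parts have a common sign, so $K$ is not real.
- If $0\le z<1$, then $K\ge0$.
- If $z<0$, then $h_j\le-1$, so $|aK|\le\frac12$.
- If $1<z<1+\gamma/2$, then every $h_j$ is negative and $|h_{J-1}|<\gamma^2/2$. Hence $aK<-2$.

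For the bounds, it suffices by conjugation to take $z=e^{i\varphi}$ with $0<\varphi\le\pi$. With $s=\sin(\varphi/2)$, we have $|1-z|=2s$ and
$$h_j=-2s\big[(1+\beta_j)s+i\,2^{-j}\cos(\varphi/2)\big].$$

If $s^2\ge aJ$, then $|aK|\le aJ/(2s^2)\le\frac12$. Thus $|N_a|\le aJ/s^2$ and $|R_a|\le1/s$.

If $s^2<aJ$, then $\cos(\varphi/2)\ge1/\sqrt2$. Put $\bar s=\max(s,\gamma)\le\sqrt{aJ}$. Every $|h_j|$ is at least $s\bar s$, so $|K|\le J/(s\bar s)$. For the index with $\bar s\le2^{-j}<2\bar s$, we have $|h_j|\le6s\bar s$ and $|\operatorname{Im}h_j|\ge s\bar s$. Since all imaginary parts have the same sign,
$$|1+aK|\ge a|\operatorname{Im}K|\ge\frac a{36s\bar s}.$$
Hence $|N_a|\le CJ$ and $|R_a|\le C\sqrt{J/a}$ on this arc, which has length $O(\sqrt{aJ})$.

Integrating over the two regions gives the two norm bounds. It also bounds the mean of $|R_a|$ by $CJ+C\log(1/a)\le CJ$, which bounds every coefficient. ∎

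*Proof of Theorem 1.* Put
$$u_t=A^{1/2}(\theta_t-\theta^*),\qquad \nu_t=A^{-1/2}\big(g_t-A(\theta_t-\theta^*)\big),\qquad f_t=\mathbb E\|u_t\|^2.$$
The $\nu_t$ are martingale differences with $\mathbb E[\nu_t\nu_t^\top]\preceq v_tI$, where $v_t=\frac2B(\alpha f_t+\sigma^2)$.

Along an eigenvector with eigenvalue $\lambda_i$, set $a_i=\eta\lambda_i$. The generating functions satisfy $u(z)=u_0/(1-z)-a_iK(z)(u(z)+\nu(z))$. Hence
$$u_t=\mathbf R_tu_0-\sum_{s<t}\mathbf N_{t-s}\nu_s, \tag{6}$$
where $\mathbf R_t$ and $\mathbf N_t$ are diagonal in the eigenbasis of $A$. Their entries are the $t$-th coefficients of $R_{a_i}$ and $N_{a_i}$.

The parameters ensure $\gamma^2\le a_i\le1/(2J)$. For small $c_0$, Lemma 6 gives
$$\sum_t\|\mathbf N_t\|_F^2\le CJ^3\sqrt\eta\operatorname{Tr}A^{1/2}\le\frac B{4\alpha},\qquad r:=\max_i\|R_{a_i}\|_2^2\le C\alpha J^5T.$$
The terms in (6) are uncorrelated, so
$$\sum_{t<n}f_t\le rf_0+\frac B{4\alpha}\sum_{t<n}v_t=rf_0+\frac12\sum_{t<n}f_t+\frac{n\sigma^2}{2\alpha}.$$
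Each $f_t$ is finite by induction. Therefore
$$\sum_{t<n}f_t\le2rf_0+\frac{n\sigma^2}\alpha,\qquad \sum_{t<n}v_t\le\frac4B(\alpha rf_0+n\sigma^2). \tag{7}$$

Now average (6) over $t<n$. By Cauchy–Schwarz, the matrix multiplying $u_0$ has squared norm at most $r/n$. The identity $N_a=1-(1-z)R_a$ gives $\sum_{s\le t}\mathbf N_s=I-\mathbf R_t$. So the matrix multiplying each $\nu_s$ has norm at most $CJ/n$. Using (7) and $f_0\le d\rho(\theta_0)$,
$$\rho(\bar\theta)\le\frac rn\Big(1+\frac{C\alpha J^2d}{nB}\Big)\rho(\theta_0)+\frac{CJ^2\sigma^2}{nB}.$$
Since $d/B\le T$, a large enough constant in $n_0$ makes the parenthesis at most 2 and gives $n_0\ge4r$. ∎

This also proves the claim after Theorem 2. Run Algorithm 1 with $\lambda=\lambda_{\min}(A)/2$ and $L=\Lambda(A)$. Lemma 6 gives the first property with $\tau=O(1/\gamma)$, and the minimality of $J$ gives $1/\gamma=O(\alpha J^3T)$. The second property is (7) with $\sigma=0$.

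### A.2 Proof of Theorem 2: the lower bound

Linear methods remain linear under a change of coordinates. We may therefore assume $\Sigma_0=I/2$, so that $\Sigma\succeq I$. It suffices to prove $\Lambda(\Sigma)\le273\tau$.

*Part 1: Robustness restricts the range of an analytic function.* Let $\Gamma(z)=\sum_{t\ge1}\Gamma_tz^t$, viewed as a formal series. With population gradients for $\Sigma'$, the errors have generating function
$$(I+\Gamma\Sigma')^{-1}(\theta_0-\theta^*)/(1-z).$$
By the first property, $(I+\Gamma\Sigma')^{-1}$ is analytic in $|z|<r:=e^{1/\tau}$ and vanishes at 1. Thus
$$W_{\Sigma'}:=(I+\Gamma\Sigma')^{-1}\Gamma=\big(I-(I+\Gamma\Sigma')^{-1}\big)\Sigma'^{-1}$$
is analytic there, with $W_{\Sigma'}(0)=0$ and $W_{\Sigma'}(1)=\Sigma'^{-1}$. Direct multiplication gives
$$W_{\Sigma'}-W_\Sigma=W_\Sigma(\Sigma-\Sigma')W_{\Sigma'}.$$

Fix a unit eigenvector $v$ of $\Sigma$ with eigenvalue $\lambda$, and put $b=\lambda-\frac12$. For $0<s\le1$, the matrix $\Sigma'=\Sigma-sb\,vv^\top$ lies between $\Sigma_0$ and $\Sigma$. With $p=b\,v^\top W_\Sigma v$ and $p_s=b\,v^\top W_{\Sigma'}v$, the last identity gives
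$$(1-sp)(1+sp_s)=1.$$
So $p$ takes no value in $[1,\infty)$. Consequently $f=\sqrt{1-p}$ is analytic with positive real part. It is real on the real axis, with $f(0)=1$ and $f(1)=(2\lambda)^{-1/2}$.

*Part 2: Every eigendirection amplifies noise.* Harnack's inequality gives, for $0\le x\le1$,
$$f(x)\le f(1)\,\frac{r-x}{r-1}\cdot\frac{r+1}{r+x}\le\frac{(1+\tau(1-x))(2-x)}{\sqrt{2\lambda}}.$$
Taking $x=0$ shows that $\sqrt\lambda\le3\tau$.

Next take $x=1-\sqrt\lambda/(30\tau)\ge0.9$. Since $\lambda\ge1$, we get $f(x)^2\le\frac12(\frac{31}{30}\cdot1.1)^2<\frac23$, so $p(x)\ge\frac13$. By Cauchy–Schwarz,
$$\|p\|_2^2\ge(1-x^2)p(x)^2\ge\frac{\sqrt\lambda}{270\tau}.$$
Write $\Sigma^{1/2}W_\Sigma\Sigma^{1/2}=\sum_tD_tz^t$. Its diagonal entry along $v$ is $(\lambda/b)p$. Summing over an eigenbasis yields
$$\sum_t\|D_t\|_F^2\ge\frac{\operatorname{Tr}\Sigma^{1/2}}{270\tau}.$$

*Part 3: Stability limits the total amplification.* Assume $B<\infty$, since otherwise we are done. Put $\Delta_t=\theta_t-\theta^*$ and $\zeta_t=g_t-\Sigma\Delta_t$. By Wick's formula,
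$$\operatorname{Cov}(\zeta_t\mid\text{past})=\frac{\|\Delta_t\|_\Sigma^2\Sigma+\Sigma\Delta_t\Delta_t^\top\Sigma}B\succeq\frac{\|\Delta_t\|_\Sigma^2}B\Sigma.$$
The series $\Delta(z)$ is its population counterpart minus $W_\Sigma(z)\zeta(z)$. Orthogonality of martingale differences gives
$$\mathbb E\ell(\theta_t)\ge\frac1B\sum_{s<t}\|D_{t-s}\|_F^2\,\mathbb E\ell(\theta_s).$$
The total expected loss is finite and positive, so summing over $t$ gives $\sum_t\|D_t\|_F^2\le B$. Hence $\operatorname{Tr}\Sigma^{1/2}/B\le270\tau$. Together with $\sqrt{\lambda_{\max}}\le3\tau$, this proves the theorem. ∎

### A.3 Proof of Lemma 4: noisy probes

Let $\omega\sim\mathcal N(0,I)$, and write $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. We first construct a *probe* $v$ with
$$\|v-X^{1/2}\omega\|_{L^2}\le\epsilon_1\sqrt{m(X)},\qquad \epsilon_1=\epsilon/48. \tag{8}$$
Let $\epsilon_0$ be a smaller accuracy, chosen below. Write $\hat A=G^\top\hat\Sigma G$, and note that $d/B\le4T$.

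*Part 1: Integer powers.* Let $M=A$ or $M=(I+A)^{-1}$. Given $v$, we can compute $Mv+e$ with
$$\mathbb E[ee^\top\mid v]\preceq\frac{\epsilon_0^2}d(v^\top Mv)M. \tag{9}$$

For $M=A$, average $O(\alpha T/\epsilon_0^2)$ products and use (1).

For $M=(I+A)^{-1}$, run Algorithm 1 from zero on the gradients $(I+\hat A)\theta-v$, with $\lambda=1$ and $L=4T$. They satisfy (2) for the matrix $I+A$, with $\theta^*=Mv$ and $\sigma^2=\alpha\,v^\top Mv$. By (3), $O(\log(d/\epsilon_0))$ epochs of length $O(n_0/\epsilon_0^2)$ give (9).

Set $v_0=\omega$ and $v_{k+1}=Mv_k+e_k$. This is a noisy power iteration (cf. Hardt and Price, 2014). We claim that, for all integers $j,k\ge0$,
$$\|M^{j/2}(v_k-M^k\omega)\|_{L^2}\le\big((1+\epsilon_0)^k-1\big)\sqrt{\operatorname{Tr}M^{2k+j}}. \tag{10}$$
This is clear for $k=0$. If it holds for $k$, the case $j=1$ gives $\mathbb E[v_k^\top Mv_k]\le(1+\epsilon_0)^{2k}\operatorname{Tr}M^{2k+1}$. By (9) and Chebyshev's sum inequality,
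$$\|M^{j/2}e_k\|_{L^2}^2\le\epsilon_0^2(1+\epsilon_0)^{2k}\,\frac{\operatorname{Tr}M^{2k+1}\operatorname{Tr}M^{j+1}}d\le\epsilon_0^2(1+\epsilon_0)^{2k}\operatorname{Tr}M^{2k+2+j}.$$
Combining this with (10) for $(j+2,k)$ proves (10) for $(j,k+1)$. Taking $k=Q/2$, $j=0$ and $\epsilon_0=\epsilon_1/Q$ gives (8).

*Part 2: The fourth root.* We use
$$\lambda^{1/4}=\frac1{\pi\sqrt2}\int_0^\infty\mu^{1/4}\frac\lambda{\lambda+\mu}\,\frac{d\mu}\mu.$$
Replace the integral by a Riemann sum with spacing $\epsilon_0$ in $\log\mu$, over $\epsilon_0^4\le\mu\le16T^2/\epsilon_0^2$. The logarithm of the integrand is 1-Lipschitz in $\log\mu$. For $0<\lambda\le16T^2$, the two omitted tails are $O(\epsilon_0)$ and $O(\epsilon_0\lambda^{1/4})$. The total scalar error is thus $O(\epsilon_0)(1+\lambda^{1/4})$, which contributes $O(\epsilon_0\sqrt Y)$ to the left side of (8).

At each node $\mu$ we need $\theta^*=A(A+\mu I)^{-1}\omega$. Run Algorithm 1 from zero on the gradients $\hat A(\theta-\omega)+\mu\theta$. They satisfy (2) for $A+\mu I$, with $\sigma^2=\alpha\|\omega-\theta^*\|_A^2$. We use the bounds $\lambda=\mu$ and $L=4T\sqrt{\max(1,\mu)}$, for which $L/\sqrt\lambda\le4T/\epsilon_0^2$.

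Averaging over $\omega$,
$$\mathbb E\sigma^2=\alpha\sum_i\frac{\mu^2\lambda_i}{(\lambda_i+\mu)^2}\le\alpha\sqrt\mu\,Y,\qquad \mathbb E\|\theta^*\|_{A+\mu I}^2\le\operatorname{Tr}A\le4TY.$$
Taking the trace in (3) gives
$$\mathbb E\|e\|^2\le\frac d\mu\Big(2^{-k}\,4TY+\frac{C\alpha J^2\sqrt\mu\,Y}{nB}\Big)\le\frac{\epsilon_0^2Y}{\sqrt\mu}$$
for $k=O(\log(dT/\epsilon_0))$ and $n=O(n_0/\epsilon_0^2)$.

There are $O(\epsilon_0^{-1}\log(2T/\epsilon_0))$ nodes, with weights $O(\epsilon_0\mu^{1/4})$. By the triangle inequality, the total error is $O(\epsilon_0\log(2T/\epsilon_0))\sqrt Y$. A choice of $\epsilon_0$ with $1/\epsilon_0=\operatorname{poly}(1/\epsilon,\log(2T))$ gives (8).

*Part 3: From probes to statistics.* Put $v^\circ=X^{1/2}\omega$. By (8) and Cauchy–Schwarz,
$$\mathbb E\|vv^\top-v^\circ v^{\circ\top}\|_1\le3\epsilon_1m(X).$$
Each layer $V$ of $v^\circ$ is a centered Gaussian matrix, so $\mathbb E\|V\|_F^4\le3(\mathbb E\|V\|_F^2)^2$. For matrices of order at most $w$, we have $\|\cdot\|_1\le\sqrt w\|\cdot\|_F$. An average of $k$ independent copies of $VV^\top$, or of $V^\top V$, therefore has expected trace-norm error at most $\sqrt{3w/k}\;\mathbb E\|V\|_F^2$.

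Take $k=\lceil3w/\epsilon_1^2\rceil$ probes with independent vectors $\omega$, and sum over layers. The average of $\Pi(vv^\top)$ has expected error at most $4\epsilon_1m(X)$. This argument uses independence only of the vectors $\omega$. We may therefore run $w$ probes at a time on the same minibatches.

By Markov's inequality, the error is at most $r=16\epsilon_1m(X)$ with probability at least $3/4$. Repeat independently $O(\log(2/\delta))$ times. Select the estimate that is the center of the smallest ball containing a majority of the estimates (see Hsu and Sabato, 2016).

With probability at least $1-\delta$, a majority lie within $r$ of $\Pi(X)$. The selected ball then has radius at most $2r$ and contains one of them. Its center has error at most $3r=\epsilon\,m(X)$. ∎

### A.4 Proof of Theorem 3: auto-tuning

**Lemma 7.** *Along any curve $Ge^{tZ}$ with $Z$ symmetric,*
$$|\Phi'|\le2Q\|Z\|\Phi,\qquad 0\le\Phi''\le12Q^2\|Z\|^2\Phi.$$
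*For $Z=Z(H)$, we have $\Phi'(0)=\langle\nabla\Phi,H\rangle$, with $\nabla\Phi$ as in (5).*

*Proof.* Along the curve, $A'=ZA+AZ$. Let $F=\operatorname{Tr}f(A)$ and $k(\lambda)=\lambda f'(\lambda)$. The divided-difference formula for the derivative of a matrix function gives, in an eigenbasis of $A$,
$$F'=2\operatorname{Tr}(Zk(A)),\qquad F''=2\sum_{i,j}\frac{k(\lambda_i)-k(\lambda_j)}{\lambda_i-\lambda_j}(\lambda_i+\lambda_j)Z_{ij}^2.$$
The quotient is read as $k'(\lambda_i)$ when the eigenvalues coincide. The first identity gives (5).

Suppose $0\le\lambda k'(\lambda)\le q|k(\lambda)|$ for some $q\ge1$. Then $F''\ge0$. Moreover, the coefficient of $Z_{ij}^2$ in the sum is at most $3q(|k(\lambda_i)|+|k(\lambda_j)|)$. If the eigenvalues differ by a factor of at least 2, this follows from $\lambda_i+\lambda_j\le3|\lambda_i-\lambda_j|$. Otherwise it follows from the mean value theorem and the monotonicity of $k$. Therefore
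$$F''\le12q\|Z\|^2\operatorname{Tr}|k(A)|.$$

We apply this to the four terms of (4).

- For $f=\psi$, we have $k=-(1+\lambda)^{-Q}$ and may take $q=Q$. Also $|k|\le Q\psi$, since $\psi(\lambda)\ge\int_\lambda^\infty(1+s)^{-Q-1}ds$.
- For $f=(\lambda/T^2)^Q$, we have $k=Qf$ and $q=Q$.
- For $f=\sqrt\lambda$, we get $|Y'|\le\|Z\|Y$ and $0\le Y''\le6\|Z\|^2Y$. The chain rule gives the claimed bounds for $(Y/(BT))^Q$.
- For the last term, use $f=1/\lambda$ and $q=1$, with $G^\top G$ in place of $A$.

Adding the four terms proves the lemma. ∎

*Proof of Theorem 3.* Consider a guess $T\le32T_B^*$. For now, assume that every call to Lemma 4 whose hypothesis holds is successful.

*Part 1: The sublevel set.* Suppose $\Phi(P)\le2^Q$. Then $\lambda_{\max}(A)\le2T^2$ and $Y/B\le2T$, so
$$\Lambda(I+A)\le\sqrt{1+2T^2}+2T\le4T. \tag{11}$$
Thus Lemma 4 applies. The last term of (4) and the bound $\Sigma\succeq I$ also give $8^{-Q}\kappa^{-1}I\preceq P\preceq2T^2I$. By the choice of $Q$, the eigenvalues of $P$ lie in $[16^{-Q},16^Q]$.

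Let $P^\circ\in\mathcal P$ also satisfy $\Phi(P^\circ)\le2^Q$. The matrix $G^{-1}P^\circ G^{-\top}$ belongs to $\mathcal P$, and its logarithm has norm at most $2Q\log16<6Q$. Write it as $e^{2Z(H^\circ)}$.

In each layer, move a multiple of the identity between the two components of $H^\circ$ so that the extreme eigenvalues of the first are opposite. The norm of that layer of $2Z(H^\circ)$ is then the sum of the norms of the two components. Hence $\|H^\circ\|\le6Q$.

The curve $Ge^{tZ(H^\circ)}$ reaches $P^\circ$ at $t=1$. By convexity,
$$\Phi(P)-\Phi(P^\circ)\le6Q\,\|\nabla\Phi\|_*. \tag{12}$$

*Part 2: One update.* We have $\operatorname{Tr}(I+A)^{-Q}\le Q\Phi$, and $Y$ is estimated to relative error $\epsilon$. Substituting the estimates into (5) therefore gives
$$\|\hat\nabla-\nabla\Phi\|_*\le CQ^2\epsilon\,\Phi\le\frac\Phi{48Q},$$
when $\epsilon=c/Q^3$ with $c$ small. The chosen direction satisfies $\|H\|\le1$ and
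$$\langle\nabla\Phi,H\rangle\le-\|\nabla\Phi\|_*+\frac\Phi{24Q}.$$

By Lemma 7, the potential at most doubles along the step. The Taylor remainder is thus at most $12Q^2h^2\Phi=h\Phi/(24Q)$. Together with (12), this shows that the next iterate $P_+$ satisfies
$$\Phi(P_+)-2\Phi(P^\circ)\le\Big(1-\frac h{12Q}\Big)\big(\Phi(P)-2\Phi(P^\circ)\big). \tag{13}$$

*Part 3: The iterates stay in the sublevel set.* Initially $\kappa^{-1}I\preceq A\preceq I$ and $Y/B\le2d/B\le T$. Since $\psi(\lambda)\le1+\log(1/\lambda)$ for $\lambda\le1$, the initial potential is at most $d(4+\log\kappa)\le2^{Q-1}$. Applying (13) with $P^\circ$ equal to the initial point shows by induction that $\Phi\le2^Q$ throughout. This holds even when the guess $T$ is too small.

*Part 4: Stopping.* If the test succeeds, then $\operatorname{Tr}(I+A)^{-Q}\le2^{-Q}$, so $\lambda_{\min}(A)\ge1$. By (11), $T_B(P)\le4T\le128T_B^*$.

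Some guess lies in $[16T_B^*,32T_B^*]$. For that guess, let $P^\circ$ be optimal, scaled so that its preconditioned covariance $A^\circ$ has smallest eigenvalue 3. Then
$$\lambda_{\max}(A^\circ)\le T^2/4,\qquad Y^\circ/B\le2\sqrt3\,T_B^*\le T/4,\qquad (P^\circ)^{-1}\preceq\Sigma\preceq\kappa I.$$
Also $\psi(3)\le4^{-Q}$. Hence $\Phi(P^\circ)\le4d\,4^{-Q}$.

By (13), after $O(Q^2/h)=O(Q^5)$ updates we have $\Phi\le9d\,4^{-Q}$. At that point
$$\operatorname{Tr}(I+A)^{-Q}\le9dQ\,4^{-Q}\le2^{-Q-2},$$
so the test succeeds.

*Part 5: Cost and final error.* There are $O(Q^6)$ calls to Lemma 4. Give each one failure probability $c\delta/Q^6$, and take a union bound over the first failure. Each call takes $\tilde O(\alpha T_B^*)$ steps.

We store $w$ probes with $O(J)$ vectors each, the factors of $G$, and logarithmically many candidate estimates. Since $\sum_l(m_l^2+n_l^2)\le2wd$, the memory is $\tilde O(wd)$.

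Finally, run Algorithm 1 on the preconditioned regression problem with $\lambda=1$ and $L=4T$. Use $\lceil\log_2(d/\epsilon)\rceil$ epochs of length $n_0$, followed by one of length $\max(n,n_0)$. Theorem 1 gives
$$\rho(\hat\theta)\le\frac{2\epsilon}d\,\ell(\theta_0)+\frac{CJ^2\sigma^2}{nB}.$$
The result follows from $\mathbb E\ell(\hat\theta)\le d\rho(\hat\theta)/2$. ∎

### A.5 Proof of Proposition 5: one scaling for all batch sizes

The first two inequalities are immediate. Let $P_1$ and $P_2$ attain $\kappa^*$ and $S^*$, scaled so that $\lambda_{\min}(P_i\Sigma)=1$. Then $P_i\succeq\Sigma^{-1}$. Put $\bar P=2\min(P_1,P_2)$, taking the minimum entrywise.

Split the coordinates into two sets according to which $P_i$ is smaller. A positive semidefinite matrix is at most twice its block-diagonal part for any partition into two sets. Applying this to $\Sigma^{-1}$ gives $\Sigma^{-1}\preceq\bar P$, so $\lambda_{\min}(\bar P\Sigma)\ge1$.

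Also $\bar P\preceq2P_i$ for $i=1,2$. Each ordered eigenvalue of $\bar P\Sigma$ is therefore at most twice the corresponding eigenvalue of $P_i\Sigma$. Using $P_1$ for the first term of $T_B$ and $P_2$ for the second proves the last inequality. ∎
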